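# A Cube-Root Law for the Variance of Sets of Episodes in Event Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the alarm threshold for a set of episodes can be lowered when the reference source is Bernoulli. The threshold is governed by the variance $\sigma^2 n+O(1)$ of the number of windows of size $w$, among $n$ consecutive ones, that contain a member of the set as a subsequence. Atallah, Gwadera and Szpankowski compute it from an upper bound on $\sigma^2$ of order $w$. We ask how small $\sigma^2$ can be for episodes of length at most $m$ when the probability of an occurrence in a window lies between $1/3$ and $2/3$.

For $m\le w^{1/3}/5$ the answer is $\Theta(w/m)$, and the lower bound holds for every alphabet and any number of episodes. The exponent $1/3$ is sharp. For $w^{1/3+\varepsilon}\le m\le w$ we construct sets, over alphabets of polynomial size, whose variance is smaller than $w/m$ by a power of $w$. When the length is not restricted, the answer is $\Theta(1/w)$.

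## 1 Introduction

A system that monitors an event sequence raises an alarm when some pattern appears more often than a reference model can explain. Its sensitivity depends on the distance between the threshold and the expected frequency, and an overestimate of the variance makes this distance larger than necessary. A lower bound on the variance tells us how much any better analysis could gain.

Mannila, Toivonen and Verkamo [13] measured the frequency of an episode by the fraction of windows that contain it. Gwadera, Atallah and Szpankowski [7] derived a significance threshold for one serial episode. In [2] the same authors treated an arbitrary set $\mathbf S$ of serial episodes, which covers parallel and partially ordered episodes as well. Let $P=P^\exists(w)$ be the probability that a window of size $w$ contains a member of $\mathbf S$, and let $\Omega^\exists(n,w)$ count such windows among $n$ consecutive ones. The thresholds in the experiments of [2] come from the inequality

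$$\mathbf{Var}[\Omega^\exists(n,w)]\le [n+(2n-w)(w-1)]\,P(1-P). \tag{1}$$

For $\sigma^2=\lim_n \mathbf{Var}[\Omega^\exists(n,w)]/n$ this gives $\sigma^2\le(2w-1)P(1-P)$. In the other direction, [2] states only that the limit is positive.

Janson [10] characterized the degenerate case $\sigma^2=0$ for arbitrary functions of a sliding window, but his criterion is qualitative. The variance of the number of occurrences of a subsequence, which is a different statistic, is analyzed in [3, 11, 12]. For a test based on minimal windows, Tatti [16] estimates the covariances by simulation. We know of no earlier quantitative lower bound on $\sigma^2$ for sets of episodes.

The difficulty is that overlapping windows can be negatively correlated. For time windows in a Poisson stream, Harris's inequality [8] excludes this. In a window with a fixed number of events, however, every symbol takes the place of another, and many small negative covariances might cancel the positive ones. We determine, up to a polylogarithmic factor, the episode length at which this cancellation starts to change the order of the smallest variance.

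Let $V(w,m)$ be the infimum of $\sigma^2$ over all Bernoulli sources and all sets of episodes of length at most $m$ with $1/3\le P\le 2/3$. We prove the following.

1. If $m\le w^{1/3}/5$, then $w/(27m)\le V(w,m)\le w/(2m)$ (Theorems 1 and 3).

2. If $w^{1/3}\le m\le w$, then (Theorem 4)
$$V(w,m)=O\!\left(\frac wm\Big(\frac{w}{m^3}\Big)^{1/43}\log^{24}w\right). \tag{2}$$
Thus the law in item 1 fails for $m\ge w^{1/3}\log^{345}w$. For $m\ge w^{22/23+\varepsilon}$ we even have $V(w,m)\to0$.

3. $V(w,w)=\Theta(1/w)$ (Theorems 2 and 3).

For rare sets of short episodes we also find the constant. If $P\to0$ and $m^3/w\to0$, the largest factor by which (1) can overestimate $\sigma^2$ is asymptotic to $m+1$.

Section 2 contains the lower bounds, the examples that match them, and the consequences for the threshold. Section 3 contains the construction behind (2).

## 2 Main Results

The event sequence $T[i]$, $i\in\mathbb Z$, consists of independent identically distributed symbols of a finite alphabet. The members of $\mathbf S$ have lengths between $1$ and $m$, where $m\le w$.

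**Notation:** For a finite set $B$ of positions, $I(B)$ is $1$ if the symbols at $B$ contain a member of $\mathbf S$ as a subsequence, and $0$ otherwise. All intervals of positions are integer intervals. We write $W_t=(t-w,t]$, $I_t=I(W_t)$, $Q=1-P$ and $c_d=\mathbf{Cov}[I_0,I_d]$, so that $\sigma^2=\sum_{|d|<w}c_d$. We also put $x_+=\max(x,0)$ and

$$\rho_d=\binom{w-|d|}{m}\Big/\binom wm,\qquad \kappa=\sum_{|d|<w}\rho_d=\frac{2w+1-m}{m+1}.$$

**Example:** Take $\mathbf S=\{ab\}$, $w=2$ and two equally likely symbols. Then $c_0=3/16$ and $c_{\pm1}=-1/16$. Hence $\sigma^2=1/16$, while (1) gives $9/16$.

### 2.1 Analysis of $\sigma^2$ for short episodes

We first bound the total negative covariance. Let $\mathbf E_s$ denote expectation given all $T[i]$ with $i\le s$. Put $D_t=\mathbf E_0I_t-\mathbf E_{-1}I_t$, which vanishes unless $0\le t<w$. Stationarity and the orthogonality of martingale differences give

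$$c_d=\sum_t\mathbf E[D_tD_{t+d}],\qquad \sigma^2=\mathbf E\Big[\Big(\sum_tD_t\Big)^2\Big]. \tag{3}$$

Call a position $i$ *pivotal* for $W_t$ if $I(W_t)-I(W_t\setminus\{i\})=1$. Let $R_t$ indicate that $0$ is pivotal for $W_t$, and put $y_t=\mathbf E_0R_t$ and $z_t=\mathbf E_{-1}R_t$. Since $I(W_t\setminus\{0\})$ does not depend on $T[0]$, we have $D_t=y_t-z_t$. As $z_t=\mathbf E_{-1}y_t$ and $y_t\ge0$,

$$\mathbf E[D_sD_t]=\mathbf E[y_sy_t]-\mathbf E[z_sz_t]\ge-\mathbf E[z_sz_t].$$

By (3), therefore, $\sum_d(-c_d)_+\le\mathbf E[(\sum_tz_t)^2]$.

A pivotal position belongs to every occurrence in the window. So a window has at most $m$ pivotal positions, and none if it contains no occurrence. (This is the usual way to bound the influence of a DNF formula [14].)

Fix $0\le t<w$. Given the symbols at negative positions, deleting any one of the positions $0,\dots,t$ leaves a word with the same distribution. These $t+1$ positions are thus equally likely to be pivotal, and $z_t\le m/(t+1)$. The same argument without conditioning gives $\mathbf E[z_t]\le mP/w$. By Minkowski's inequality,

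$$\sum_d(-c_d)_+\le\left(\sum_{t=0}^{w-1}\sqrt{\frac{m}{t+1}\cdot\frac{mP}{w}}\right)^2\le4m^2P. \tag{4}$$

We turn to the positive covariances. We have $I_0I_d\ge I(W_0\cap W_d)$. The right side has the same mean as $I(B)$ for a uniformly random subset $B\subseteq W_0$ of size $w-|d|$. Such a subset retains a given occurrence with probability at least $\rho_d$, so $c_d\ge P(\rho_d-P)$.

Finally, $\rho_d\ge1-|d|m/w$ by a union bound. Also $\sum_d(Q-|d|m/w)_+\ge Q^2w/m$, because the trapezoid rule overestimates the integral of a convex function on $[0,\infty)$. Together with (4), this proves the following theorem.

**Theorem 1** *For every Bernoulli source and every set of episodes of length at most $m$,*

$$\sigma^2\ \ge\ P\Big(\sum_{|d|<w}(\rho_d-P)_+-4m^2\Big)\ \ge\ P\Big(\frac{Q^2w}{m}-4m^2\Big).$$

*In particular, $\sigma^2\ge PQ^2w/(2m)$ whenever $8m^3\le Q^2w$.*

Since $\rho_d\le e^{-|d|m/w}$, we have $\sum_d\min(\rho_d,P)\le\sum_d\sqrt{P\rho_d}\le5\sqrt P\,w/m$. The first inequality of the theorem then yields

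$$\sigma^2\ge(1-o(1))\frac{2wP}{m+1}\qquad\text{if }P\to0\text{ and }m^3/w\to0. \tag{5}$$

### 2.2 Analysis of $\sigma^2$ for episodes of any length

Here we use the fact that $\Omega^\exists(n,w)$ is an integer. Following Gordin's martingale decomposition [6], let $G_s=\sum_{t>s}(\mathbf E_sI_t-P)$ and

$$M_s=\sum_{t\ge s}(\mathbf E_sI_t-\mathbf E_{s-1}I_t)=I_s-P+G_s-G_{s-1}.$$

The $M_s$ are martingale differences, and $\mathbf E[M_s^2]=\sigma^2$ by (3). Their sum over $1\le s\le n$ equals $\Omega^\exists(n,w)-nP+G_n-G_0$.

The variable $G_s$ depends only on the symbols in $W_s$. For $n\ge w$, therefore, $G_0$ and $G_n$ are independent and identically distributed, and

$$1-2\pi^2n\sigma^2\le\mathbf E\Big[\cos\Big(2\pi\sum_{s=1}^nM_s\Big)\Big]=\big|\mathbf E[e^{2\pi iG_0}]\big|^2\cos(2\pi nP).$$

Let $\mu=\min(P,Q)>0$. Steps of size $\mu\le1/2$ cannot jump over the arc $[1/4,3/4]$ modulo $1$. Hence some $n\in[w,w+1/\mu]$ makes the right side nonpositive, and we obtain the next theorem.

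**Theorem 2** *For every Bernoulli source and every set of episodes with $0<P<1$,*

$$\sigma^2\ge\frac{1}{2\pi^2\big(w+1/\min(P,Q)\big)}.$$

### 2.3 Random sets of episodes

In our examples each symbol has a *name*, uniform in $\{1,\dots,\nu\}$, and possibly a second independent uniform component. A *query* is a label together with a nonempty list of names. A random function $H$ assigns to the queries independent *hashes*, uniform in $[0,1]$.

Whether a word belongs to $\mathbf S$ is decided by a rule that uses the names in that word only through finitely many queries. In the *ideal model*, position $i$ has the name $i$ and probabilities are also taken over $H$.

**Lemma 1** *There is a fixed $H$ for which $P$ and $\sigma^2$ are within $O(w^2/\sqrt\nu)$ of their values in the ideal model.*

*Proof.* For $|d|<w$ let $\pi_d=\mathbf E[I_0I_d\mid H]$, and let $\pi_d^*$ be the value of $\mathbf E[I_0I_d]$ in the ideal model. The first two moments of $\pi_d$ are probabilities of events concerning one and two independent strings, with at most $4w$ symbols in all.

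Given that all these symbols have different names, the two probabilities are $\pi_d^*$ and $(\pi^*_d)^2$. Hence $\mathbf E[(\pi_d-\pi_d^*)^2]=O(w^2/\nu)$, and some $H$ satisfies $\sum_d|\pi_d-\pi_d^*|=O(w^2/\sqrt\nu)$. It remains to note that $P=\pi_0$ and $\sigma^2=\sum_d(\pi_d-\pi_0^2)$. ∎

We may therefore work in the ideal model. For the first example, put a word of length $m$ in $\mathbf S$ if its hash is at most $\tau$, where $(1-\tau)^{\binom wm}=1-p$. Then $P=p$, and by convexity

$$c_d=Q^{2-\rho_d}-Q^2\le\rho_dPQ.$$

Thus $\sigma^2\le\kappa PQ$.

The second example uses the position of the minimum hash in a window, as in winnowing [15]. Put a word of length $w$ in $\mathbf S$ if its symbol of smallest hash is at even distance from its end. Then $P=\lceil w/2\rceil/w$. The variable $I_t+I_{t+1}-1$ vanishes unless the minimum over $W_t\cup W_{t+1}$ is at one of the two ends.

For a given end, this has probability $1/(w+1)$. For two values of $t$ at distance $0<d<w$, the joint probability is $1/((w+1)(w+1+d))$. So the number of such $t$ in a block of $w$ consecutive values has second moment at most $2$, and the sum of $I_t+I_{t+1}-1$ over the block has second moment at most $8$. Nonadjacent blocks are independent, whence $4\sigma^2\le3\cdot8/w$.

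**Theorem 3** *Let $m\le w$, $0<p<1$ and $\varepsilon>0$. For the uniform source on a sufficiently large alphabet there exist*

*(a) a set of episodes of length $m$ with $|P-p|<\varepsilon$ and $\sigma^2<\kappa\,p(1-p)+\varepsilon$;*

*(b) a set of episodes of length $w$ with $|P-\lceil w/2\rceil/w|<\varepsilon$ and $\sigma^2<6/w+\varepsilon$.*

### 2.4 Consequences for the threshold $\tau_u(w)$

Fix the source, $\mathbf S$ and $w$, with $0<P<1$. Let $\beta(b)$ be the standard normal tail probability at a fixed $b>0$. By Theorem 2 and the central limit theorem for finitely dependent variables (see [10]), the smallest threshold with false alarm probability at most $\beta(b)$ is $P+(b\sigma+o(1))/\sqrt n$.

As $n\to\infty$, the margin $\tau_u(w)-P$ computed from (1) therefore exceeds the best possible margin by the factor $\sqrt{(2w-1)PQ}/\sigma$. We conclude the following.

- If $8m^3\le Q^2w$, the factor is at most $2\sqrt{m/Q}$.
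- If $P\to0$ and $m^3/w\to0$, it is at most $(1+o(1))\sqrt{m+1}$ by (5). Theorem 3(a) attains this.
- If $1/3\le P\le2/3$, it is $O(w)$ for episodes of any length. Theorem 3(b) attains this order.

## 3 Construction Beyond the Cube Root

We now prove (2), working in the ideal model. We first define a signal $p_t$ which almost always equals $0$ or $1$, although the partial sums of $p_t-1/2$ are bounded. It is a nondecreasing function of certain counts of symbols. We then show that a short subsequence can certify lower bounds on these counts. This lets us make $I_t$ close to a random rounding of $p_t$, and the rounding creates little variance because it is seldom needed.

### 3.1 Parameters

Let $w$ be large and $w^{1/3}\le m\le w$. Put

$$\Lambda=\lceil\log^2w\rceil,\qquad \delta=\lceil\Lambda^2w/m\rceil,\qquad A=\lfloor(m^3/w)^{1/43}/\Lambda\rfloor.$$

If $A<\Lambda$, then $(m^3/w)^{1/43}<\Lambda^2$, and the first example of Section 2.3 with $p=1/2$ already gives (2). So assume $A\ge\Lambda$, and put

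$$g=A^6\delta,\quad h=A^7\delta,\quad L=\Lambda^3A^9\delta,\quad \eta=\frac{\delta^2}{L\sqrt h},\quad \epsilon=\frac{\Lambda^3}{A^5}.$$

These parameters satisfy

$$L=o(w),\qquad \Lambda L/\eta=o(m),\qquad L\sqrt h\le w. \tag{6}$$

The first relation follows from $A\le m^{2/43}$. For the second, $\Lambda L/\eta=\Lambda^7A^{43/2}\sqrt\delta=O(m/\Lambda^{13})$. For the third, $L\sqrt h=(L/\eta)(\delta^2/L)\le m\delta/\Lambda^3\le w$.

A quantity is *negligible* if it is at most $e^{-c\Lambda}$ for an absolute constant $c>0$. We write *w.h.p.* for "except with negligible probability". A polynomial in $w$ times a negligible quantity is negligible. We use two standard facts.

- **(F1)** Suppose independent terms are bounded by $a$ in absolute value, and the expected number of nonzero terms is at most $r$, where $r\ge1$. Then w.h.p. their sum is within $\Lambda a\sqrt r$ of its mean. This follows from Bernstein's inequality.
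- **(F2)** If $f$ vanishes outside an event of probability at most $1/2$, then $\mathbf E[f^2]\le2\mathbf{Var}[f]$. This follows from the Cauchy–Schwarz inequality.

### 3.2 A signal with bounded partial sums

Let $v=\lfloor w/3\rfloor$. Besides its name, the symbol at position $i$ carries a *delay* $U_i$, uniform in $\{v+1,\dots,2v\}$. We say that $i$ *arrives* at time $a_i=i+U_i$, and we let $N_x$ be the number of arrivals at time $x$. Then $\mathbf E[N_x]=1$. The arrivals form a perturbed lattice (cf. [4]), and their number in any interval differs from its length by at most $v$.

Let $\theta(x)=h^{-1}(1-|x|/h)_+$. This is the distribution of the difference of two independent uniform elements of $\{1,\dots,h\}$. For a real sequence $q=(q_x)_{x\in\mathbb Z}$ define

$$u_s=A\sqrt h\Big(\sum_x\theta(s-x)q_x-1\Big),\qquad C_0=0,\qquad C_s-C_{s-1}=u_s,$$

$$F_t=\min_{|s-t|\le L}\big(C_s+|s-t|\big),\qquad \Psi(q)=\frac12+\frac{F_g-F_0}{2g}.$$

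The function $F$ is a truncated Lipschitz minorant of $C$; see [1] for such minorants of Brownian motion. The value $\Psi(q)$ depends only on the $C_s$ with $-L\le s\le L+g$, and so only on the $q_x$ with $|x|\le2L$. We can also write

$$C_s=A\sqrt h\Big(\sum_x\psi_s(x)q_x-s\Big),\qquad \psi_s(x)=\sum_{y\le s-x}\theta(y)-\sum_{y\le-x}\theta(y). \tag{7}$$

Here $|\psi_s|\le1$. The increments of $\psi_s$ are at most $1/h$ in absolute value, and they vanish except within distance $h$ of $0$ or $s$.

The signal is $p_t=\Psi\big((N_{t+x})_x\big)$. If $C$ and $F$ are computed from $q=N$, then $p_t-1/2=(F_{t+g}-F_t)/(2g)$, and both $|C_s|$ and $|F_s|$ are at most $A\sqrt h\,v$. Hence the partial sums of $p_t-1/2$ are bounded uniformly in their length. In particular, $\mathbf E[p_t]=1/2$.

**Lemma 2** *If $q\le q'$ coordinatewise, then $\Psi(q)\le\Psi(q')$.*

*Proof.* Let $C',F'$ correspond to $q'$. The difference $C'_s-C_s$ is nondecreasing in $s$. Let $s$ attain the minimum in $F_0$, and let $s'$ attain it in $F'_g$. We need $F_g+F'_0\le F_0+F'_g$.

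If $s\le s'$, use $s'$ in $F_g$ and $s$ in $F'_0$, and apply the monotonicity of $C'-C$.

If $s>s'$, use $s$ in $F_g$ and $s'$ in $F'_0$. The numbers $s-g$ and $s'$ lie between $s'-g$ and $s$, and the two pairs have equal sums. So both choices are admissible, and $|s-g|+|s'|\le|s'-g|+|s|$. ∎

**Lemma 3** *W.h.p. $0\le p_0\le1$. Moreover, $\Pr[p_0\notin\{0,1\}]=O(\Lambda/A)$.*

*Proof.* Take $q=N$, so that $C_s$ and $u_s$ have mean zero. By (7) and (F1), w.h.p.

$$|C_s|=O(\Lambda A\sqrt{hL})=o(L)\qquad(-L\le s\le L+g). \tag{8}$$

For $0\le s\le g+1$, one arrival contributes at most $2/\sqrt h$ in absolute value to $u_s-u_0$, and $O(h)$ arrivals contribute on average. So w.h.p.

$$|u_s-u_0|=O(\Lambda)\qquad(0\le s\le g+1). \tag{9}$$

Let $s(t)$ be the smallest minimizer in $F_t$. Under (8), both $s(0)$ and $s(g)$ are $o(L)$ in absolute value, so each is admissible in both $F_0$ and $F_g$. This gives $|F_g-F_0|\le g$, which is the first claim. It also gives

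$$s(0)\ge g\ \Rightarrow\ p_0=0,\qquad s(g)\le0\ \Rightarrow\ p_0=1. \tag{10}$$

Let $E$ be the event that (8) or (9) fails, or that $s(0)$ or $s(g)$ lies in $[0,g]$. Comparing a minimizer $s\in[0,g]$ with $s\pm1$ gives $u_s\le1$ and $u_{s+1}\ge-1$. Under (9) this forces $|u_0|=O(\Lambda)$.

Up to a constant, $u_0$ is a sum of independent terms bounded by $A/\sqrt h\le1$. By (F2) its variance is at least $\frac12A^2h\sum_x\theta(x)^2\ge A^2/4$. The Berry–Esseen theorem now gives $\Pr[E]=O(\Lambda/A)$.

Let $E_t$ be the event $s(t)<t$. Outside $E$, (10) shows that $p_0=0$ if $E_0$ fails and that $p_0=1$ if $E_g$ holds. Consequently

$$E_g\setminus E_0\subseteq E,\qquad \{p_0\notin\{0,1\}\}\subseteq E\cup(E_0\setminus E_g).$$

By stationarity $\Pr[E_0\setminus E_g]=\Pr[E_g\setminus E_0]$, so the probability in question is at most $2\Pr[E]$. ∎

### 3.3 Measuring positions with a subsequence

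A subsequence reveals the order of its symbols but not their positions. We recover the positions approximately by the hashing idea of the Goldwasser–Sipser set lower bound protocol [5].

A *size test* for a set $B$ of positions has an integer target $\ell\ge1$ and a slack $\gamma>0$. Let

$$r=\min(\ell,\lceil2\Lambda\ell/\gamma\rceil),\qquad \tau=\min\Big(1,\Lambda\Big/\binom\ell r\Big).$$

A *witness* is an $r$-element subset of $B$ whose hash is at most $\tau$. The test passes if a witness exists. This has probability $\phi(|B|)$, where $\phi(x)=1-(1-\tau)^{\binom xr}$ and $0^0=1$. We have

$$\phi(x)\ge1-e^{-\Lambda}\quad(x\ge\ell),\qquad \phi(x)\le e^{-\Lambda}\quad(x\le\ell-\gamma). \tag{11}$$

In the second case, $\phi(x)=0$ if $r=\ell$, and otherwise $\phi(x)\le\Lambda(1-\gamma/\ell)^r\le\Lambda e^{-2\Lambda}$.

The sequence $\phi$ is nondecreasing and log-concave. This is clear if $\tau=1$. Otherwise it holds because $\log\binom xr$ is increasing and concave for $x\ge r$, and so is $y\mapsto\log(1-e^{-e^y})$ on the real line.

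Choose $K$ with $4\delta\le w2^{-K}<8\delta$. A *frame* is a tuple of positions $e=(x_0<\dots<x_{2^K})$. For $0\le k\le K$, its *gaps of level $k$* are the $2^k$ intervals $(x_{j2^{K-k}},x_{(j+1)2^{K-k}}]$. Put

$$\ell_0=w-\delta,\qquad \ell_{k+1}=\lfloor(\ell_k-\delta)/2\rfloor.$$

By induction, $w2^{-k}-2\delta\le\ell_k\le w2^{-k}$. We call a frame *accurate* if, for every $k$, each gap of level $k$ has more than $\ell_k-\delta$ positions.

To each gap of level $k$ we apply a size test with target $\ell_k$ and slack $\delta$, and we write $\phi_k$ for its function $\phi$. From now on, every query includes the whole frame and a label identifying the test. Different frames and different tests therefore use independent hashes.

Let $\Phi(e)$ be the probability that all gaps of $e$ pass, and let $Z=\sum_{e\subseteq W_0}\Phi(e)$. An evenly bisected frame whose gap of level $0$ has size $\ell_0$ has $\Phi(e)\ge1/2$, and it has $\delta$ translates in $W_0$. Hence $Z\ge\Lambda$.

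A *ruler* is a frame whose gaps all pass and whose own hash satisfies $H(e)\le\Lambda/Z$. The expected number of rulers in a window is $\Lambda$.

**Lemma 4** *W.h.p. every ruler in $W_0$ is accurate.*

*Proof.* The expected number of inaccurate rulers is $\Lambda$ times the probability that a frame drawn from the distribution $\Phi/Z$ is inaccurate. We bound this probability.

Define sequences on the nonnegative integers by $Y_K=1$ and $Y_{k-1}=(\phi_kY_k)*(\phi_kY_k)$. Products and convolutions preserve log-concavity of sequences without internal zeros (see [9]). Thus every $Y_k$ is log-concave, and it is also nondecreasing.

The gap of level $0$ has size $x<w$ with probability proportional to $(w-x)\phi_0(x)Y_0(x)$. Comparing with $x=\ell_0$ and using (11), we see that $x\le\ell_0-\delta$ has probability at most $2w^2e^{-\Lambda}$.

Now suppose that a gap of level $k-1$ has size $x>\ell_{k-1}-\delta$. Its left part has size $y$ with conditional probability proportional to

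$$\phi_k(y)\phi_k(x-y)\cdot Y_k(y)Y_k(x-y).$$

By log-concavity, the second product is largest at $y=\lfloor x/2\rfloor\ge\ell_k$. There the first product is at least $1/2$. If either part has size at most $\ell_k-\delta$, the first product is at most $e^{-\Lambda}$. Such a split therefore has conditional probability at most $2we^{-\Lambda}$. A union bound over the gaps completes the proof. ∎

Let $e$ be an accurate frame in $W_t$. Each of $(x_0,x_j]$ and $(x_j,x_{2^K}]$ is a disjoint union of at most $K$ gaps, and a gap of level $k$ has at least $w2^{-k}-3\delta$ positions. So $x_j$ is within $3K\delta$ of $t-w+jw2^{-K}$.

For $i\in(x_{j-1},x_j]$ define an estimated position and an estimated arrival time, both relative to the end of the window:

$$\hat\imath=\lfloor jw2^{-K}\rfloor-w,\qquad \hat a_i=\delta\lfloor(\hat\imath+U_i)/\delta\rfloor.$$

These are defined for any frame, and they depend only on $U_i$ and on the order of $i$ relative to the frame. For an accurate frame in $W_t$,

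$$|\hat\imath-(i-t)|\le\Lambda\delta,\qquad|\hat a_i-(a_i-t)|\le\Lambda\delta,\qquad x_{2^K}\in(t-2\delta,t]. \tag{12}$$

Rulers also supply the randomness for the rounding. Let

$$\Gamma(x)=1-\prod_{e\subseteq W_0}(1-x\Phi(e)),$$

and call $\Gamma(H(e))$ the *rank* of the ruler $e$. For $a\ge0$, a window contains a ruler of rank at most $a$ with probability $\min(a,\Gamma(\Lambda/Z))$, and $\Gamma(\Lambda/Z)\ge1-e^{-\Lambda}$.

Let $J_t(a)$ indicate that $W_t$ contains an accurate ruler of rank at most $a$. Lemma 4 and (12) give the following properties.

- The mean of $J_t(a)$ differs negligibly from $\min(a_+,1)$.
- The variables $J_t(a)$ are independent of the delays.
- $J_s(a)$ and $J_t(a')$ are independent when $|s-t|\ge2\delta$.

### 3.4 The set of episodes

A *bin* is a multiple $x$ of $\delta$ with $|x|\le2L$. Given a frame, let $B_x=\{i:\hat a_i=x\}$ and $\hat N_x=|B_x|$ for each bin $x$. Sequences indexed by bins are extended by zero. A *certificate* consists of the following.

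1. A ruler, with a witness for each of its gaps.
2. Integers $q_x\in[0,2\delta]$, one for each bin, such that the rank of the ruler is at most $\Psi(q)$.
3. For each bin with $q_x>0$, a witness for the size test of $B_x$ with target $q_x$ and slack $\eta$.

Part 1 uses $O(K\Lambda w/\delta)=o(m)$ positions. Part 3 uses $O(\Lambda L/\eta)=o(m)$ positions, by (6). For a given $H$, the validity of a certificate depends only on the word formed by the symbols at these positions.

We let $\mathbf S$ consist of all words of length at most $m$ that contain a certificate. Then $I_t=1$ exactly when $W_t$ contains a certificate. Let $I'_t$ indicate that it contains one with an accurate ruler. By Lemma 4, w.h.p. $I_t=I'_t$.

**Lemma 5** *W.h.p. $J_t(p_t-\epsilon)\le I'_t\le J_t(p_t+\epsilon)$.*

*Proof.* Take $t=0$ and fix an accurate frame in $W_0$. Whether it is a ruler is independent of the delays and of the hashes used in part 3, and the expected number of rulers is $\Lambda$. So it suffices to show that w.h.p. the largest $\Psi(q)$, over the sequences $q$ that pass all bin tests, is within $\epsilon$ of $p_0$.

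Since $L=o(w)$, all positions that can arrive in $[-3L,3L]$ lie in $(x_0,x_{2^K}]$. By (12), for $|y|\le2L+\delta$ there are $v+O(\Lambda\delta)$ positions with $y-2v\le\hat\imath<y-v$. Hence every bin satisfies

$$\mathbf E[\hat N_x]=\delta\,\big(1+O(\Lambda\delta/w)\big). \tag{13}$$

As $\delta\ge\Lambda^2$, Chernoff's bound gives $\hat N_x\le2\delta$ for all bins w.h.p.

Let $\hat N^+$ be obtained by adding $\eta$ to $\hat N$ at every bin. By (11), w.h.p. the sequence $q=\hat N$ passes all bin tests, and every sequence that passes satisfies $q\le\hat N^+$. By Lemma 2, the largest certified value lies between $\Psi(\hat N)$ and $\Psi(\hat N^+)$.

We compare the paths $C(N)$, $C(\hat N)$ and $C(\hat N^+)$ for $-L\le s\le L+g$. Since $\delta$ divides $h$, we have $\sum_{x\in\delta\mathbb Z}\theta(s-x)=1/\delta$. Therefore

$$|C_s(\hat N^+)-C_s(\hat N)|\le2LA\sqrt h\,\eta/\delta=2A\delta.$$

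The same identity, with (13) and (6), gives

$$|\mathbf E[C_s(\hat N)]|=O(LA\sqrt h\,\Lambda\delta/w)=O(\Lambda A\delta),$$

while $\mathbf E[C_s(N)]=0$. Next, by (7),

$$C_s(\hat N)-C_s(N)=A\sqrt h\sum_{x_0<i\le x_{2^K}}\big(\psi_s(\hat a_i)-\psi_s(a_i)\big).$$

The terms of this sum are independent. By (12) they are bounded by $\Lambda\delta/h$, and they vanish unless $a_i$ is within $2h$ of $0$ or $s$. By (F1), the difference is w.h.p. within $O(\Lambda^2A\delta)$ of its mean.

Thus w.h.p. the three paths are uniformly within $O(\Lambda^2A\delta)$ of each other. Their values of $\Psi$ then differ by $O(\Lambda^2A\delta/g)$, which is at most $\epsilon$. ∎

### 3.5 Computation of the variance

Bounding every covariance up to lag $w$ by the variance would lose too much. The next lemma lets us use $L$ in place of $w$.

Let $\mathcal H_x$ be the collection of hashes belonging to frames that end at $x$ and fit in a window. Call a bounded random variable *local* to an interval if it is determined by

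- the collections $\mathcal H_x$ with $x$ in the interval, and
- the set of pairs $(i,a_i)$ with $a_i$ in the interval.

**Lemma 6** *If $\zeta_1,\dots,\zeta_r$ are local to disjoint intervals of length at most $v/2$, then $\mathbf{Var}[\sum_j\zeta_j]\le2\sum_j\mathbf{Var}[\zeta_j]$.*

*Proof.* Reveal the relevant $U_i$ and $\mathcal H_x$ one at a time. It suffices to prove the inequality for the conditional variances of the martingale differences at each step.

When $\mathcal H_x$ is revealed, at most one $\zeta_j$ has a nonzero difference. When $U_i$ is revealed, the difference of $\zeta_j$, given the past, has the form $f_j(U_i)-\mathbf E[f_j]$, where $f_j$ vanishes unless $a_i$ is in the $j$-th interval. These events are disjoint, and each has probability at most $1/2$. By (F2),

$$\mathbf{Var}\Big[\sum_jf_j\Big]\le\sum_j\mathbf E[f_j^2]\le2\sum_j\mathbf{Var}[f_j].\qquad∎$$

The covariances of $(I_t)$ and $(I'_t)$ differ negligibly, and both vanish from lag $w$ on. Subtracting $p_t$ does not change the limiting variance, because the partial sums of $p_t-1/2$ are bounded.

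By (12), $I'_t-p_t$ is local to $[t-3L,t+3L]$. Its sum over a block of $L$ consecutive values of $t$ is local to an interval of length $7L\le v/2$. Group the blocks into seven classes by their index modulo $7$. Applying Lemma 6 within each class and the Cauchy–Schwarz inequality across the classes, we get, up to a negligible term,

$$\sigma^2\le\frac{14}{L}\mathbf E[\Sigma^2],\qquad\text{where }\Sigma=\sum_{t=1}^L(I'_t-p_t).$$

By Lemma 5, w.h.p. $\Sigma^-\le\Sigma\le\Sigma^+$, where

$$\Sigma^\pm=\sum_{t=1}^L\big(J_t(p_t\pm\epsilon)-p_t\big).$$

All three sums are bounded by a polynomial in $w$, so events of negligible probability may be ignored.

Condition on delays for which $p_1,\dots,p_L\in[0,1]$, as holds w.h.p. by Lemma 3. By the properties of $J_t$, the conditional mean of $\Sigma^\pm$ is at most $2\epsilon L$ in absolute value. Its conditional variance is at most

$$4\delta\sum_{t=1}^L\big(\mathbf 1[p_t\notin\{0,1\}]+2\epsilon\big).$$

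Averaging over the delays and using Lemma 3 again,

$$\sigma^2=O\big(\epsilon^2L+\delta\Lambda/A+\delta\epsilon\big)=O(\Lambda^9\delta/A)=O\!\left(\Lambda^{12}\,\frac wm\Big(\frac w{m^3}\Big)^{1/43}\right).$$

Lemmas 3, 4 and 5 also give $P=\mathbf E[p_0]+O(\epsilon)=1/2+o(1)$. Finally, Lemma 1 with $\nu=w^8$ yields a fixed set of episodes and changes $P$ and $\sigma^2$ by only $O(w^{-2})$. We have proved the following theorem.

**Theorem 4** *Let $w$ be sufficiently large and $w^{1/3}\le m\le w$. There exist a uniform Bernoulli source on at most $w^9$ symbols and a set of episodes of length at most $m$ such that, uniformly in $m$,*

$$P^\exists(w)=\frac12+o(1)\qquad\text{and}\qquad\sigma^2=O\!\left(\frac wm\Big(\frac w{m^3}\Big)^{1/43}\log^{24}w\right).$$

## 4 Conclusions

For Bernoulli sources with $1/3\le P^\exists(w)\le2/3$, the smallest variance per window is of order $w/m$ as long as $m\le w^{1/3}/5$. In this range, for large $n$, no analysis can shrink the margin of the threshold in [2] by more than a factor of order $\sqrt m$. The exponent $1/3$ cannot be increased. For episodes of unrestricted length, the largest possible gain is of order $w$.

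Our examples use large alphabets and many episodes, and Theorem 4 is purely asymptotic. We do not claim that its exponent $1/43$ is optimal. The exact order of $V(w,m)$ between $m=w^{1/3}$ and $m=w$ remains open, as do the corresponding questions for fixed alphabets and for Markov sources.
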